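\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}

\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}[algorithm]{Assumption}
\newtheorem{remark}[algorithm]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[algorithm]{Lemma}
\newtheorem{theorem}[algorithm]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ared}{\operatorname{ared}}

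\begin{document}

\title{\bfseries\scshape Sharp Complexity Bounds for Regularized BFGS Methods with Cautious Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\textbf{Abstract.}
We study the worst-case complexity of the regularized quasi-Newton method of Kanzow and Steck with cautious BFGS updates, for functions that are bounded below and have a Lipschitz gradient. With full memory and a fixed initial matrix, the method reaches gradient norm $\tau$ in $O(\tau^{-4})$ iterations. No bound on the matrices is assumed. Our main result is that this order is attained by smooth convex functions of three variables, for the published parameter values, the identity as first matrix, and every sufficiently large Lipschitz constant. In the same setting, the worst-case error after $k$ iterations on convex functions with bounded level sets has the exact order $k^{-1/2}$. With memory $m$, the complexity has the exact order $m\tau^{-2}$ when $m$ is sufficiently large and at most of order $\tau^{-2}$. If unsuitable pairs are shifted instead of skipped, the full memory method needs only $O(\tau^{-2})$ iterations.
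\par}

\section{Introduction}

Suppose that $f:\R^n\to\R$ is bounded below and has an $L$-Lipschitz gradient. To minimize $f$, Kanzow and Steck \cite{KS} compute trial steps from
\begin{equation}\label{eq:step}
 (\mB_k+\mu_k\mI)\vd_k=-\nabla f(\vx_k)
\end{equation}
and adjust $\mu_k>0$ by comparing the actual and predicted decrease. In their most successful implementation, $\mB_k$ is a limited memory BFGS matrix. A step $\vs_k$ and its gradient difference $\vy_k$ enter the memory only if they pass the \emph{cautious} test
\begin{equation}\label{eq:cautious}
 \vs_k\T\vy_k\ge\varepsilon\|\vs_k\|^2,
\end{equation}
a safeguard that goes back to Li and Fukushima \cite{LFc}.

The convergence theory in \cite{KS} is qualitative and assumes that $\{\mB_k\}$ is bounded. That paper ends by suggesting two topics for further work: quantitative results, and regularized BFGS with full memory. We determine what can be achieved in both directions. Let $\Delta:=f(\vx_0)-\inf f$, let $\tau>0$ be a tolerance for the gradient norm, and put $T:=L\Delta/\tau^2$. Recall that the gradient method needs $O(1+T)$ iterations. Our results for small $\tau$ are as follows.
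\begin{itemize}
\item With full memory and a fixed initial matrix, $O(\tau^{-4})$ iterations suffice in every dimension. If $f$ is convex and $L$ dominates the initial parameters, the bound is $O(T^2)$ up to an additive logarithm (Theorem~\ref{thm:upper}).
\item For a parameter range that contains the values used in \cite{KS}, for $\mB_0=\mI$, and for large $L$, there are convex $C^\infty$ functions on $\R^3$ that require $\Omega(T^2)$ iterations (Theorem~\ref{thm:lower}). The worst-case rate of the function values is exactly $k^{-1/2}$, which is the rate that the subgradient method achieves without smoothness.
\item In the same setting, a sufficiently large memory $m$ requires $\Omega(\min\{m,T\}\,T)$ iterations, with or without the usual scaling of the initial matrix. For $m\le T$, this matches the upper bound.
\item If pairs that violate \eqref{eq:cautious} are shifted and then stored, the full memory bound improves to $O(\tau^{-2})$ (Theorem~\ref{thm:shift}).
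\end{itemize}

Complexity bounds of order $\tau^{-2}$ are known for related regularized methods with bounded matrices; see, e.g., \cite{HMT}. For cautious BFGS with full memory, the elementary estimate is only $\|\mB_k\|=O(k)$. The closest earlier work is that of Diouane, Habiboullah, and Orban \cite{DHO}. For a related regularized method, they prove a bound $\exp(O(\tau^{-2}))$ under linear growth and show that it is sharp when the matrices may be prescribed freely. Leconte and Orban \cite{LO} give trust-region examples with prescribed unbounded matrices and note that it is unclear whether BFGS attains linear growth. In our examples, the matrices are generated by the BFGS formula, and they attain linear growth on convex functions over arbitrarily long finite runs. The resulting complexity is nevertheless polynomial. It should be compared with the bound $O(T)$ and the rate $k^{-1}$ that Ding, Jin, Yang, and Zhou \cite{DJYZ} obtain for BFGS with a Wolfe line search on convex functions.

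Several of our tools are classical. The upper bound adapts the trace argument of Powell \cite{Pow} and Byrd and Nocedal \cite{BN}, and the shift of $\vy_k$ is a variant of the one in \cite{LFm}. As in \cite{Dai,CGT}, the examples are obtained by prescribing a trajectory and then fitting an objective to it. For the latter step we use the convex interpolation theorem of \cite{THG}.

Section~\ref{sec:method} states the algorithm, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:growth} constructs steps along which the BFGS matrices grow linearly. These are turned into convex examples in Section~\ref{sec:lower}. Section~\ref{sec:final} discusses the scope of the results.

\subsubsection*{Notation}

Vectors and matrices are set in boldface, and norms are Euclidean or spectral. We write $\vg_k:=\nabla f(\vx_k)$, $\ve_i$ for the coordinate vectors, and $x^{(i)}$ for the components of $\vx$. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

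\section{Regularized BFGS Methods}\label{sec:method}

\subsection{Motivation}

The BFGS update of a positive definite matrix $\mB$ by a pair with $\vs\T\vy>0$ is
\begin{equation}\label{eq:bfgs}
 \mB-\frac{\mB\vs\vs\T\mB}{\vs\T\mB\vs}+\frac{\vy\vy\T}{\vs\T\vy}.
\end{equation}
The middle term removes the old curvature along $\vs$, and the last term inserts the observed curvature. The test \eqref{eq:cautious} is meant to control the last term, but skipping an update also suppresses the middle one. If $\mB$ has a large eigenvalue in a direction in which $f$ is nearly affine, this eigenvalue may therefore never be corrected. Reducing $\mu_k$ does not help, since regularization can only shorten the quasi-Newton step.

The complexity thus depends on how large an eigenvalue can be built up with a given decrease of $f$. For convex functions, the answer will be of order $LT$.

\subsection{The Algorithm}

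Let $m\in\N\cup\{\infty\}$. The matrix $\mB_k$ is obtained from $\gamma_k\mI$ by applying \eqref{eq:bfgs}, in chronological order, to the last $m$ stored pairs, or to all of them if there are fewer. We consider two rules:
\begin{itemize}
\item[(F)] $\gamma_k=\gamma_0$ for all $k$;
\item[(S)] $\gamma_k=\|\vy\|^2/\vs\T\vy$ for the latest stored pair, and $\gamma_k=\gamma_0$ if there is none.
\end{itemize}
Rule (S) is used in the experiments of \cite{KS}. By the \emph{full memory method} we mean rule (F) with $m=\infty$.

\begin{algorithm}[Regularized cautious BFGS method \cite{KS}]\label{alg}
Fix $\vx_0\in\R^n$; $\mu_0,\gamma_0,\varepsilon>0$; $\mu_{\min}\in[0,\mu_0]$; $p_{\min}\in(0,1)$; $0<c_1<c_2<1$; and $0<\sigma_1<1<\sigma_2$. For $k=0,1,\dots$, as long as $\vg_k\ne0$:
\begin{enumerate}[label=\textbf{Step~\arabic*.},leftmargin=*]
\item Solve \eqref{eq:step} and put
\[
 \pred_k:=\tfrac12\mu_k\|\vd_k\|^2-\tfrac12\vg_k\T\vd_k,\qquad
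 \ared_k:=f(\vx_k)-f(\vx_k+\vd_k).
\]
\item If $\pred_k\le p_{\min}\|\vg_k\|\|\vd_k\|$ or $\ared_k\le c_1\pred_k$, the iteration is \emph{unsuccessful}. Put $\vx_{k+1}:=\vx_k$ and $\mu_{k+1}:=\sigma_2\mu_k$.
\item Otherwise it is \emph{successful}. Put $\vs_k:=\vd_k$, $\vx_{k+1}:=\vx_k+\vs_k$, $\vy_k:=\vg_{k+1}-\vg_k$, and store $(\vs_k,\vy_k)$ if \eqref{eq:cautious} holds. If $\ared_k>c_2\pred_k$, the iteration is also \emph{highly successful} and $\mu_{k+1}:=\max\{\sigma_1\mu_k,\mu_{\min}\}$. If not, $\mu_{k+1}:=\mu_k$.
\end{enumerate}
\end{algorithm}

An iteration in which a pair is stored will be called an \emph{update}. The theory in \cite{KS} has $\mu_{\min}=0$, while the implementation has $\mu_{\min}=10^{-4}$. That implementation also performs one line search before the main loop, which we do not include.

\section{General Complexity Analysis}\label{sec:upper}

\begin{assumption}[Smoothness]\label{asm:smooth}
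The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz continuous on $\R^n$.
\end{assumption}

This assumption is in force throughout the section, and constants depend only on $p_{\min},c_1,c_2,\sigma_1,\sigma_2$. Define
\[
 \Gamma:=\begin{cases}\max\{L,\gamma_0,\mu_0\}&\text{if $f$ is convex},\\
 \max\{L,L^2/\varepsilon,\gamma_0,\mu_0\}&\text{otherwise}.\end{cases}
\]
Every stored pair satisfies $\|\vy_k\|^2/\vs_k\T\vy_k\le\Gamma$, by cocoercivity of $\nabla f$ in the convex case and by \eqref{eq:cautious} in general. Hence
\begin{equation}\label{eq:norm}
 \|\mB_k\|\le(1+i)\Gamma\quad\text{if $\mB_k$ is built from $i$ pairs}.
\end{equation}
We measure the progress of the first $N$ iterations by
\[
 \Theta_N:=\Gamma\sum_{k<N}\frac{f(\vx_k)-f(\vx_{k+1})}{\|\vg_k\|^2}.
\]

\begin{lemma}[Large regularization]\label{lem:large}
If $\mu_k\ge L/(1-c_2)$, then either iteration $k$ is highly successful, or it is unsuccessful and $\mu_k\|\vd_k\|\le p_{\min}\|\vg_k\|$.
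\end{lemma}
\begin{proof}
Since $\mB_k$ is positive definite, we have $\mu_k\|\vd_k\|^2\le\pred_k\le-\vg_k\T\vd_k$. Thus
\[
 \ared_k\ge\pred_k-\tfrac L2\|\vd_k\|^2\ge\Bigl(1-\frac{L}{2\mu_k}\Bigr)\pred_k>c_2\pred_k .
\]
The iteration is therefore highly successful unless $\pred_k\le p_{\min}\|\vg_k\|\|\vd_k\|$, which gives the second alternative.
\end{proof}

\begin{lemma}[Counting iterations]\label{lem:count}
Let $b\ge\Gamma$ and $\|\mB_k\|\le b$ for $k<N$. If $S$ of these $N$ iterations are successful, then
\[
 S\le Cb\,\Theta_N/\Gamma\qquad\text{and}\qquad N\le C\bigl(S+1+\log(b/\mu_0)\bigr).
\]
\end{lemma}
\begin{proof}
We have $\|\vd_k\|\ge\|\vg_k\|/(b+\mu_k)$. By Lemma~\ref{lem:large}, an unsuccessful iteration thus has $\mu_k\le\max\{L/(1-c_2),\,b/(1-p_{\min})\}$. It follows that $\mu_k\le Cb$ for all $k\le N$. A successful iteration decreases $f$ by at least $c_1\|\vg_k\|^2/(2b+2\mu_k)$, which proves the first bound. The second follows from $\mu_0\sigma_1^S\sigma_2^{N-S}\le\mu_N\le Cb$.
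\end{proof}

The next lemma shows that, on average, an update makes as much progress as a gradient step. The trace identity alone does not give this, because a step may be short on account of $\mu_k$ rather than $\mB_k$.

\begin{lemma}[Counting updates]\label{lem:updates}
For the full memory method, the number $U$ of updates among the first $N$ iterations satisfies $U\le C\Theta_N$.
\end{lemma}
\begin{proof}
For an update $k$, let $r_k:=\|\mB_k\vs_k\|^2/\vs_k\T\mB_k\vs_k$. The quadratic form of $\mB_N-\gamma_0\mI$ is nonnegative on the orthogonal complement of the $U$ vectors $\mB_k\vs_k$. So this matrix has at most $U$ negative eigenvalues, each greater than $-\gamma_0$. Taking traces in \eqref{eq:bfgs} gives
\begin{equation}\label{eq:trace}
 \sum_{\text{updates }k<N}r_k\le\Gamma U-\operatorname{tr}(\mB_N-\gamma_0\mI)\le2\Gamma U.
\end{equation}
Write $p:=p_{\min}$ and $A:=32\sigma_2/((1-p)(1-\sigma_1)(1-c_2))$. We first show that at most $U/4$ updates have $\mu_k>A\Gamma$.

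Since $\mu_0\le\Gamma$, each such update is preceded by an unsuccessful iteration. Group these updates according to the last preceding unsuccessful iteration $j$. Consider a group with $\nu$ members, the first of which is $k$. From iteration $j+1$ to the last member, the regularization parameter does not increase and hence exceeds $A\Gamma$. By Lemma~\ref{lem:large}, it is multiplied by $\sigma_1$ from each of these iterations to the next. Consequently $\mB_k=\mB_j$ and
\begin{equation}\label{eq:geom}
 \nu A\Gamma\le\frac{\mu_k}{1-\sigma_1},\qquad
 \sum_{j<i<k}\frac L{\mu_i}\le\frac1{A(1-\sigma_1)} .
\end{equation}
As $\|\vg_{i+1}-\vg_i\|\le L\|\vg_i\|/\mu_i$, the second inequality yields
\[
 \|\vg_k-\vg_j\|\le\bigl(e^{1/(A(1-\sigma_1))}-1\bigr)\|\vg_j\|\le\tfrac12(1-p)\|\vg_j\|.
\]
Let $\mQ(\mu):=\mB_j(\mB_j+\mu\mI)^{-1}$, a matrix of norm at most one. Because $\mu_j\ge\mu_k/\sigma_2$, Lemma~\ref{lem:large} applies to iteration $j$ and gives $\|\mQ(\mu_j)\vg_j\|=\|\vg_j+\mu_j\vd_j\|\ge(1-p)\|\vg_j\|$. Comparing the eigenvalues of $\mQ(\mu_k)$ and $\mQ(\mu_j)$, we obtain
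\[
 \|\mB_k\vs_k\|=\|\mQ(\mu_k)\vg_k\|\ge\frac{\|\mQ(\mu_j)\vg_k\|}{\sigma_2}
 \ge\frac{1-p}{2\sigma_2}\|\vg_j\|\ge\frac{1-p}{4\sigma_2}\|\vg_k\|.
\]
Now $r_k\ge\|\mB_k\vs_k\|/\|\vs_k\|$ and $\|\vg_k\|\ge\mu_k\|\vs_k\|$. Hence $r_k\ge(1-p)\mu_k/(4\sigma_2)$, and \eqref{eq:geom} implies $r_k\ge8\Gamma\nu$. Summing over the groups and using \eqref{eq:trace} proves the claim.

By \eqref{eq:trace}, at most $U/4$ updates have $r_k>A\Gamma$. At least $U/2$ updates therefore have both $r_k\le A\Gamma$ and $\mu_k\le A\Gamma$. For these, the Cauchy--Schwarz inequality gives
\[
 \|\vg_k\|^2\le\bigl(\|\mB_k\vs_k\|+\mu_k\|\vs_k\|\bigr)^2
 \le(r_k+\mu_k)\,\vs_k\T(\mB_k+\mu_k\mI)\vs_k\le4A\Gamma\pred_k .
\]
Each of them contributes at least $c_1/(4A)$ to $\Theta_N$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumption~\ref{asm:smooth} hold, and let $\|\vg_k\|>\tau$ for all $k<N$. Put $\hat T:=1+\Gamma\Delta/\tau^2$.
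\begin{enumerate}[(a)]
\item Under rule \textup{(F)}, $N\le C\bigl(\min\{m,\hat T\}\,\hat T+\log(\Gamma/\mu_0)\bigr)$.
\item Under rule \textup{(S)} with $m<\infty$, $N\le C\bigl(m\hat T+\log(\Gamma/\mu_0)\bigr)$.
\end{enumerate}
Moreover, if $f$ is convex and $\{f\le f(\vx_0)\}$ has diameter $R<\infty$, the iterates of the full memory method satisfy $f(\vx_k)-\min f\le C\Gamma R^2/\sqrt k$ for all $k\ge C(1+\log(\Gamma/\mu_0))$.
\end{theorem}
\begin{proof}
Under (F), the run agrees with that of the full memory method up to and including the $m$-th update. By Lemma~\ref{lem:updates}, each $\mB_k$ with $k<N$ is thus built from at most $\min\{m,C\Theta_N\}$ pairs. Under (S), it is built from at most $m$ pairs. Now \eqref{eq:norm} and Lemma~\ref{lem:count} give (a) and (b) with $1+\Theta_N$ in place of $\hat T$, and $1+\Theta_N\le\hat T$.

For the last assertion, let $\Delta_i:=f(\vx_i)-\min f$ and assume $\Delta_k>0$. Convexity gives $\|\vg_i\|\ge\Delta_i/R$, so that
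\[
 \Theta_k\le\Gamma R^2\sum_{i<k}\frac{\Delta_i-\Delta_{i+1}}{\Delta_i\Delta_{i+1}}\le\frac{\Gamma R^2}{\Delta_k}.
\]
The bound $k\le C((1+\Theta_k)^2+\log(\Gamma/\mu_0))$ just proved yields $\Theta_k\ge c\sqrt k$ in the stated range.
\end{proof}

Lemma~\ref{lem:updates} uses only two properties of the stored pairs, namely $\vs\T\vy>0$ and $\|\vy\|^2/\vs\T\vy\le\Gamma$. This has the following consequence.

\begin{theorem}[Shifting instead of skipping]\label{thm:shift}
Let Assumption~\ref{asm:smooth} hold. Modify the full memory method so that every successful iteration stores
\[
 \bigl(\vs_k,\ \vy_k+\max\{0,\ \varepsilon-\vs_k\T\vy_k/\|\vs_k\|^2\}\,\vs_k\bigr),
\]
and let $\Gamma':=\Gamma+\varepsilon$. If $\|\vg_k\|>\tau$ for all $k<N$, then $N\le C(1+\Gamma'\Delta/\tau^2+\log(\Gamma'/\mu_0))$.
\end{theorem}
\begin{proof}
If the shift is nonzero, the stored vector is $\tilde\vy=\vy_\perp+\varepsilon\vs_k$, where $\vy_\perp$ is the component of $\vy_k$ orthogonal to $\vs_k$. We have $\|\vy_k\|^2\le\Gamma\varepsilon\|\vs_k\|^2$; in the convex case this follows from $\|\vy_k\|^2\le L\vs_k\T\vy_k$. Hence $\|\tilde\vy\|^2/\vs_k\T\tilde\vy\le\Gamma'$, and the lemmas above hold with $\Gamma'$ in place of $\Gamma$. Since $S=U$, Lemma~\ref{lem:updates} gives $S\le C\Gamma'\Delta/\tau^2$. Apply the second bound of Lemma~\ref{lem:count} with $b=(1+S)\Gamma'$.
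\end{proof}

\section{Linearly Growing BFGS Matrices}\label{sec:growth}

We now turn to the lower bounds, for which we restrict the parameters as follows.

\begin{assumption}[Parameters]\label{asm:par}
$\mu_0=\gamma_0=1$, $\sigma_1=\frac12$, $\sigma_2=4$, $p_{\min}\le\frac14$, $c_2\le0.9$, $\varepsilon\le1$, and $\mu_{\min}\le\frac14$.
\end{assumption}

The experiments in \cite{KS} use these values of $\mu_0,\sigma_1,\sigma_2$, together with $p_{\min}=c_1=\mu_{\min}=10^{-4}$, $c_2=0.9$, and $\varepsilon=10^{-8}$.

Multiplying $f,\mu_0,\gamma_0,\varepsilon,\mu_{\min}$ by a common factor does not change the iterates. We use the factor $\delta:=38\cdot4^{-J}$, where $J\in\N$ is large. The resulting \emph{normalized method} starts with the matrix $\delta\mI$ and the regularization parameter $\delta$. Its cautious threshold is $\varepsilon\delta$, and its lower limit for the regularization parameter is $\mu_{\min}\delta$.

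From now on, constants are absolute. The number $\delta$ is assumed to be sufficiently small, depending only on $\varepsilon$. In the construction, the subscripts $i,j$ count successful steps only, and the run begins at $j=-2$. This section produces steps and gradients that satisfy \eqref{eq:step}. An objective that generates them is constructed in Section~\ref{sec:lower}.

\subsection{A Reference Cycle}

The iterates will advance in the first coordinate and cycle in the second. Their third coordinate will be constant, and the large eigenvalue will form in this unexplored direction. The cycle is a regularized analogue of the four-periodic orbits of the secant method; cf.~\cite{GJ}. Table~\ref{tab} lists the second coordinate $z_j$, its increment $\zeta_j=z_{j+1}-z_j$, the second component $\bar b_j$ of the negative gradient, and the regularization parameter $\bar\mu_j$.

\begin{table}[ht]\centering
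\begin{tabular}{lrrrr}
\toprule
 & $z_j$ & $\zeta_j$ & $\bar b_j$ & $\bar\mu_j$\\
\midrule
$j=0$ & $-61/55$ & $336/55$ & $38\cdot336/55$ & $38$\\
$j\equiv1\pmod4$ & $5$ & $-3$ & $-336$ & $19$\\
$j\equiv2\pmod4$ & $2$ & $-7$ & $-315$ & $38$\\
$j\equiv3\pmod4$ & $-5$ & $3$ & $336$ & $19$\\
$j\equiv0\pmod4$, $j>0$ & $-2$ & $7$ & $315$ & $38$\\
\bottomrule
\end{tabular}
\caption{Reference data for $j\ge0$.}\label{tab}
\end{table}

Since $-\bar b_j$ increases strictly with $z_j$, we can fix a differentiable, strictly convex $\varphi:\R\to\R$ with $\varphi'(z_j)=-\bar b_j$. For $a>0$ and $|\eta|\le1$, let $\bar\vg:=-(a,\bar b_j,\eta)$ and $\bar\vs:=(a/\bar\mu_j,\zeta_j,0)$. The numbers
\begin{equation}\label{eq:three}
 \tfrac12\bar\mu_j\|\bar\vs\|^2-\tfrac12\bar\vg\T\bar\vs,\qquad
 \|\bar\vg\|\|\bar\vs\|,\qquad
 a^2/\bar\mu_j+\varphi(z_j)-\varphi(z_{j+1})-1
\end{equation}
differ from $a^2/\bar\mu_j$ by amounts that stay bounded as $a\to\infty$. We fix $a\ge1000$ so that they are positive and the quotient of any two exceeds $0.95$, for all $j$ and $\eta$. Put
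\[
 \xi:=a/38,\qquad t_j:=j+1/\delta,\qquad a_j:=a+1/t_j,\qquad \kappa_j:=a_j-a_{j+1}=1/(t_jt_{j+1}).
\]
For $j\ge0$, we seek steps and gradients of the form
\[
 \vs_j=(\xi_j,\zeta_j,0),\qquad \vg_j=-(a_j,b_j,\eta_j),
\]
and we write $\vy_j:=\vg_{j+1}-\vg_j$ and $h_j:=\vs_j\T\vy_j$. The slow decrease of $a_j$ will provide the slack needed for convex interpolation.

\subsection{Representation of the Matrices}

\begin{lemma}[Planar steps]\label{lem:planar}
Let $\mB=\gamma\ve_3\ve_3\T+\vy\vy\T/h+\vv\vv\T/D$ with $\gamma,h,D>0$. If $\vs\perp\ve_3$, $\vy\T\vs\ne0$, and $\pi:=\vv\T\vs/\vy\T\vs$, then
\[
 \mB-\frac{\mB\vs\vs\T\mB}{\vs\T\mB\vs}
 =\gamma\ve_3\ve_3\T+\frac{(\vv-\pi\vy)(\vv-\pi\vy)\T}{D+\pi^2h}.
\]
\end{lemma}
\begin{proof}
The subtracted matrix is $(D\vy+\pi h\vv)(D\vy+\pi h\vv)\T/(hD(D+\pi^2h))$. Expand both sides.
\end{proof}

Let $\omega\in(0,1]$. We shall arrange that exactly one pair is stored before step $j=0$, and that it is a multiple of $(\ve_1,\delta\vv)$ with $\vv:=(1,0,\omega)$. It transforms $\gamma\mI$ into
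\begin{equation}\label{eq:B0}
 \mB_0(\gamma):=\gamma\ve_3\ve_3\T+\gamma\ve_2\ve_2\T+\delta\vv\vv\T .
\end{equation}
Let $\mB_{j+1}(\gamma)$ be the result of further updates by $(\vs_0,\vy_0),\dots,(\vs_j,\vy_j)$. We keep $\gamma$ variable because rule (S) rebuilds the matrix whenever $\gamma$ changes. By Lemma~\ref{lem:planar} and induction,
\begin{equation}\label{eq:rep}
 \mB_{j+1}(\gamma)=\gamma\ve_3\ve_3\T+\frac{\vy_j\vy_j\T}{h_j}+\frac{\vv_j\vv_j\T}{D_j(\gamma)},
 \qquad \vv_j=(1,-\xi_j/\zeta_j,X_j).
\end{equation}
Here $X_0=\omega$ and $D_0(\gamma)=1/\delta+(\xi_0/\zeta_0)^2/\gamma$. With $\pi_j:=\vv_j\T\vs_{j+1}/\vy_j\T\vs_{j+1}$ and $\chi_j:=1-\pi_j\kappa_j$, we have $\vv_{j+1}=(\vv_j-\pi_j\vy_j)/\chi_j$ and
\begin{equation}\label{eq:rec}
 X_{j+1}=\frac{X_j+\pi_j(\eta_{j+1}-\eta_j)}{\chi_j},\qquad
 D_{j+1}(\gamma)=\frac{D_j(\gamma)+\pi_j^2h_j}{\chi_j^2}.
\end{equation}
The next proof shows that all denominators are nonzero and that $h_j>0$. We write $\mB_{j+1}$ and $D_j$ when $\gamma$ has the value prescribed by (F) or (S) after step $j$. We also put $E_j:=D_j(\delta)$ under (F) and $E_j:=D_j(\infty)$ under (S).

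For $j=0$, the prescribed value of $\gamma$ is $\delta$ or $\delta(1+\omega^2)$. The equation $(\mB_0(\gamma)+38\mI)\vs_0=-\vg_0$ holds if we set
\begin{equation}\label{eq:init}
 \xi_0:=a_0/(38+\delta),\qquad b_0:=(38+\gamma)\zeta_0,\qquad\eta_0:=\delta\omega\xi_0 .
\end{equation}
With $\theta_j:=\vy_j\T\vs_{j+1}/h_j$, the subsequent step equations read
\begin{equation}\label{eq:newton}
 -\vg_{j+1}=\theta_j\vy_j+\frac{\vv_j\T\vs_{j+1}}{D_j}\,\vv_j+\bar\mu_{j+1}\vs_{j+1}.
\end{equation}
Table~\ref{tab2} gives the coefficients when $\xi_j,b_j,\kappa_j$ are replaced by $a/\bar\mu_j,\bar b_j,0$ for all $j$.

\begin{table}[ht]\centering
\begin{tabular}{lrrrrr}
\toprule
 & $\bar\theta_j$ & $\bar\theta_j/(1+\bar\theta_j)$ & $\vv_j\T\vs_{j+1}$ & $\bar\pi_j$ & $\bar h_j$\\
\midrule
$j$ odd & $7/3$ & $7/10$ & $-11\xi/3$ & $-11\xi/441$ & $63$\\
$j>0$ even & $-3/7$ & $-3/4$ & $17\xi/7$ & $-17\xi/13671$ & $4557$\\
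$j=0$ & $-55/112$ & $-55/57$ & $279\xi/112$ & $-\xi/(112\zeta_0)$ & $93\zeta_0^2$\\
\bottomrule
\end{tabular}
\caption{Reference values of the coefficients.}\label{tab2}
\end{table}

\subsection{Existence and Growth}

\begin{lemma}[Following the cycle]\label{lem:exist}
Under either rule, and for every $\omega\in(0,1]$, the data \eqref{eq:init} can be continued so that \eqref{eq:newton} holds for all $j\ge0$ and
\[
 |\xi_j-a/\bar\mu_j|+|b_j-\bar b_j|=O(1/t_j),\qquad E_j\asymp t_j,\qquad D_j=E_j+O(1).
\]
All pairs $(\vs_j,\vy_j)$ pass the cautious test of the normalized method.
\end{lemma}
\begin{proof}
Suppose that the data up to index $j$ have been constructed, and that each $(\xi_i,b_i)$ lies in a small fixed neighborhood of its reference value. By Table~\ref{tab2}, $|\pi_i|\asymp1$ and $h_i\asymp1$ for $i<j$. Thus $\chi_i=1+O(t_i^{-2})$, and every product of consecutive $\chi_i$ is $1+O(\delta)$. Now \eqref{eq:rec} gives $E_j\asymp t_j$. Under (S), it also gives $D_j(\gamma)=E_j+O(1)$ uniformly for $\gamma\ge1$.

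For a given value of $D_j$, the first two components of \eqref{eq:newton} are smooth equations for $(\xi_{j+1},b_{j+1})$ that involve no third components. If $\kappa_j$, $1/D_j$, and $a_{j+1}-a$ are replaced by zero, they become
\[
 \bar\mu_{j+1}\xi_{j+1}=a,\qquad (1+\bar\theta_j)b_{j+1}=\bar\theta_jb_j+\bar\mu_{j+1}\zeta_{j+1}.
\]
This linear system is nonsingular, and the data in Table~\ref{tab} satisfy it. Only five such systems occur, and $|\bar\theta_j/(1+\bar\theta_j)|<0.97$ in each. The implicit function theorem therefore gives a solution of the original two equations, continuous in $D_j$, with
\begin{equation}\label{eq:contr}
 |\xi_{j+1}-a/\bar\mu_{j+1}|\le C/t_j,\qquad |b_{j+1}-\bar b_{j+1}|\le0.97\,|b_j-\bar b_j|+C/t_j .
\end{equation}
The third component of \eqref{eq:newton} then determines
\begin{equation}\label{eq:eta}
 \eta_{j+1}=\frac{\theta_j}{1+\theta_j}\,\eta_j+\frac{\vv_j\T\vs_{j+1}}{1+\theta_j}\,\frac{X_j}{D_j}.
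\end{equation}
Under (F), this completes the step. Under (S), perform it with $D_j(\gamma)$ for each $1/\gamma\in[0,1]$. The resulting number $h_j/\|\vy_j\|^2$ depends continuously on $1/\gamma$. It lies in $(0,1)$, since it is at most $h_j/(b_j-b_{j+1})^2$, which is close to $1/7$ or $1/93$. The intermediate value theorem gives a $\gamma\ge1$ with $\gamma=\|\vy_j\|^2/h_j$, as required by (S).

The initial error in \eqref{eq:init} is $O(\delta)$. Hence \eqref{eq:contr} gives the error bound $C/t_{j+1}\le C\delta$, which closes the induction for small $\delta$. Finally, $h_j\ge c\|\vs_j\|^2\ge\varepsilon\delta\|\vs_j\|^2$.
\end{proof}

By \eqref{eq:rep}, the last diagonal entry of $\mB_{j+1}$ is at least $X_j^2/D_j$. We next compare this quantity with the gradient components $\eta_j$ that produce it.

\begin{lemma}[Transversal growth]\label{lem:growth}
Let $\beta_j:=X_j/E_j$ and $q_j:=1/t_j+0.97^j$. Put $\bar\vartheta_j:=75\xi/61$ for even $j$ and $\bar\vartheta_j:=203\xi/61$ for odd $j$. There is an absolute constant $\alpha>0$ such that, uniformly in $\omega$ and $j$,
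\[
 \beta_j\asymp\omega\delta\,(\delta t_j)^\alpha,\qquad
 \beta_{j+1}=\beta_j\bigl(1+O(1/t_j)\bigr),\qquad
 \eta_j=\beta_j\bigl(\bar\vartheta_j+O(q_j)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\vartheta_j:=\eta_j/\beta_j$, so that $\vartheta_0=\delta\xi_0E_0=O(1)$. Suppose that $X_j>0$ and $|\vartheta_j|\le C_0$, where $C_0$ is a large constant. Then \eqref{eq:eta} gives $\eta_{j+1}=O(\beta_j)$. By \eqref{eq:rec}, both $X_{j+1}/X_j$ and $\beta_{j+1}/\beta_j$ equal $1+O(1/t_j)$. By Lemma~\ref{lem:exist}, the coefficients differ from the values in Table~\ref{tab2} by $O(1/t_j)$. Thus \eqref{eq:eta} becomes
\[
 \vartheta_{j+1}=O(1/t_j)+\begin{cases}
 \frac7{10}\vartheta_j-\frac{11}{10}\xi,&j\text{ odd},\\[2pt]
 -\frac34\vartheta_j+\frac{17}4\xi,&j>0\text{ even},\\[2pt]
 -\frac{55}{57}\vartheta_j+\frac{279}{57}\xi,&j=0.
 \end{cases}
\]
These affine maps are contractions. Choosing first $C_0$ large and then $\delta$ small, we get $X_{j+1}>0$ and $|\vartheta_{j+1}|\le C_0$, so the estimates hold for all $j$. The sequence $\bar\vartheta_j$ is the two-periodic orbit of the first two maps. Hence $\vartheta_j=\bar\vartheta_j+O(q_j)$.

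For $j\ge1$, two applications of \eqref{eq:rec} now give
\[
 \log\frac{X_{j+2}}{X_j}=\frac{c_X}{E_j}+O(q_j/t_j),\qquad
 \log\frac{E_{j+2}}{E_j}=\frac{c_E}{E_j}+O(t_j^{-2}).
\]
Here $c_X$ and $c_E$ are the sums of $\bar\pi_i(\bar\vartheta_{i+1}-\bar\vartheta_i)$ and of $\bar\pi_i^2\bar h_i$ over $i=j,j+1$:
\[
 c_X=\frac{128}{61}\Bigl(\frac{11}{441}-\frac{17}{13671}\Bigr)\xi^2,\qquad
 c_E=\Bigl(\frac{121}{3087}+\frac{289}{41013}\Bigr)\xi^2 .
\]
Their quotient is $1+\alpha:=870912/809836>1$. Since $\sum_jq_j/t_j=O(\delta)$, summation yields $X_j/X_0\asymp(E_j/E_0)^{1+\alpha}$. This is the first assertion.
\end{proof}

Let $K$ be a large multiple of four, and choose $\omega:=c_0\delta^{-1}(\delta t_K)^{-\alpha}$ with a small absolute constant $c_0>0$. Then $\omega\to0$ as $K\to\infty$, and Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:pump}
 \beta_j\asymp(t_j/t_K)^\alpha\quad\text{and}\quad|\eta_j|\le1\quad\text{for }0\le j\le K,\qquad X_K^2/E_K\asymp t_K .
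\end{equation}
Thus bounded gradients produce a matrix entry of order $K$.

\section{Worst-Case Examples}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumption~\ref{asm:par} hold, and use either rule \textup{(F)} or \textup{(S)}. There are an absolute constant $c>0$ and a number $L_0=L_0(\varepsilon)$ such that, for every $L\ge L_0$, there is a $T_0$ with the following properties.
\begin{enumerate}[(a)]
\item Let $\Delta,\tau>0$, $T:=L\Delta/\tau^2\ge T_0$, and $T_0\le m\le\infty$. There are a convex $f\in C^\infty(\R^3)$ with $L$-Lipschitz gradient and a point $\vx_0$ with $f(\vx_0)-\min f\le\Delta$ such that Algorithm~\ref{alg} satisfies
\[
 \|\vg_k\|>\tau\qquad\text{for all }k\le c\min\{m,T\}\,T .
\]
\item Let $m=\infty$ and $k\ge T_0$. There are a convex $f\in C^\infty(\R^3)$ with $L$-Lipschitz gradient and a point $\vx_0$, with $\{f\le f(\vx_0)\}$ of diameter $R\in(0,\infty)$, such that
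\[
 f(\vx_k)-\min f\ge cLR^2/\sqrt k .
\]
\end{enumerate}
\end{theorem}

For these functions $\Gamma=L$. Under (F), both statements therefore match Theorem~\ref{thm:upper} in all problem data, up to constant factors and the additive logarithm. Under (S), statement (a) does so for $m\le T$.

For the proof, we return to the normalized method and the subscripts of Section~\ref{sec:growth}. Let $K\ge1/\delta$ be as in \eqref{eq:pump}, let $m\ge K+2$, and let $P\ge K$. Only $K+2$ pairs will be stored, so none is ever discarded. The symbol $o(1)$ refers to $K\to\infty$ with $\delta$ fixed, uniformly in $P$.

\subsection{Completion of the Trajectory}

\subsubsection*{The first steps}

Put $a_{-1}:=(1+\varepsilon/2)a$, $a_{-2}:=2a_{-1}$, and
\[
 \vg_{-2}:=-a_{-2}\ve_1,\qquad\vg_{-1}:=a_{-1}(-1,0,\omega).
\]
The first step of the normalized method is $\vs_{-2}=(a_{-1}/\delta)\ve_1$. Its gradient difference is $a_{-1}(1,0,\omega)$. This pair has $\vs\T\vy/\|\vs\|^2=\delta\ge\varepsilon\delta$, so it is stored and gives \eqref{eq:B0}. The second step uses the parameter $\delta/2$. It has second component zero and satisfies
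\[
 \vs_{-1}=\frac{2a_{-1}}{3\delta}\ve_1+o(1),\qquad
 \frac{\vs_{-1}\T(\vg_0-\vg_{-1})}{\|\vs_{-1}\|^2}=\frac{3\delta(a_{-1}-a_0)}{2a_{-1}}+o(1)<\varepsilon\delta .
\]
Hence the second pair is skipped, as was assumed in Section~\ref{sec:growth}.

Define $\vx_{-2},\dots,\vx_{K+1}$ by $\vx_0:=(0,z_0,0)$ and $\vx_{j+1}=\vx_j+\vs_j$. Let $\xi_j$ denote the first component of $\vs_j$ also for $j<0$. We assign the function values
\[
 f_j:=\psi_j+\varphi(x_j^{(2)})\quad(j\le K),\qquad f_{K+1}:=\psi_{K+1}+\varphi(5)+1,
\]
where $\psi_0:=0$ and $\psi_{j+1}=\psi_j-\xi_j(a_j+a_{j+1})/2$. With $\ared=f_j-f_{j+1}$, each of the steps $-2\le j\le K$ satisfies
\begin{equation}\label{eq:success}
 \ared>0.9\pred,\qquad\pred>\tfrac12\|\vg_j\|\|\vs_j\| .
\end{equation}
For $j\ge0$, this follows from \eqref{eq:three} and Lemma~\ref{lem:exist}. For $j=-2$, we have $\ared=\pred=\frac34\|\vg_{-2}\|\|\vs_{-2}\|$. For $j=-1$, we have $\pred=(\frac23+o(1))a_{-1}\xi_{-1}$ and $\ared\ge\frac56a_{-1}\xi_{-1}$. All these steps are thus highly successful.

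\subsubsection*{The last update}

At $\vx_{K+1}$, we replace the gradient from Lemma~\ref{lem:exist} by one that points almost along the large eigenvector. For $\|\vg+\ve_3\|\le\frac12$, let $\mB[\vg]$ be the matrix obtained by storing $(\vs_K,\vy)$ with $\vy:=\vg-\vg_K$. Since $-\vg_K\T\vs_K\ge38\|\vs_K\|^2$, we have $\vs_K\T\vy\ge37\|\vs_K\|^2$. So the pair passes the cautious test, and the value of $\gamma$ under (S) lies in $[1,C]$.

Formula \eqref{eq:rep} applies to $\mB[\vg]$. By \eqref{eq:pump}, its last diagonal entry is at least $cK$, and all other entries are bounded. Its upper left $2\times2$ block is $\hat\vy\hat\vy\T/\vs_K\T\vy+o(1)$, where $\hat\vy$ consists of the first two components of $\vy$. Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues, with unit eigenvectors $\vu_i$. Then $\lambda_1\ge cK$, and we can take $\vu_1=\ve_3+o(1)$. The other two eigenvectors have third component $o(1)$, so they are approximate eigenvectors of the upper left block. With a suitable sign, we obtain, uniformly in $\vg$,
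\[
 \lambda_2=\|\hat\vy\|^2/\vs_K\T\vy+o(1),\qquad\vu_2=(\hat\vy/\|\hat\vy\|,0)+o(1),\qquad\lambda_3=o(1).
\]
The eigenvalues are simple. For large $K$, the map $\vg\mapsto-\vu_1-(\lambda_2/\lambda_1)\vu_2$ is therefore a continuous self-map of the ball. By Brouwer's theorem, it has a fixed point $\vg_*$, which we assign to $\vx_{K+1}$. Note that $\|\vg_*\|\ge1$, $\vg_*=-\ve_3+o(1)$, and $\lambda_2\ge36$.

\subsubsection*{The affine part}

For $0<\mu\le19$, the step associated with $\vg_*$ and $\mB[\vg_*]$ is
\begin{equation}\label{eq:d}
 \vd(\mu)=\frac{\vu_1}{\lambda_1+\mu}+\frac{\lambda_2\vu_2}{\lambda_1(\lambda_2+\mu)}
 =\frac1{\lambda_1}\Bigl(\ve_3+\frac{\lambda_2}{\lambda_2+\mu}\,\vu+o(1)\Bigr).
\end{equation}
Here $\vu$ is the unit vector in the direction $(a_K,b_K,0)$, and its coefficient lies in $[\frac12,1]$. For $-2\le j\le K$, the first component of $\vg_j$ is at most $-a\le-1000$, while the other two have modulus at most $337$ and $1$. Hence $\vg_j\T\vu\le-a/2$, and \eqref{eq:d} gives
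\begin{equation}\label{eq:cone}
 (\vg_j-\vg_*)\T\vd(\mu)\le0,\qquad|d^{(2)}(\mu)|\le d^{(3)}(\mu),\qquad-\vg_*\T\vd(\mu)=\frac{1+o(1)}{\lambda_1}.
\end{equation}
Starting from $\vx_{K+1}$, we append the steps $\vd(\max\{19\cdot2^{-i},\mu_{\min}\delta\})$ for $0\le i<\lceil\lambda_1P\rceil$. To each new point we assign the gradient $\vg_*$ and the value of
\[
 \ell_*(\vx):=f_{K+1}+\vg_*\T(\vx-\vx_{K+1}).
\]
For these steps, $\ared=-\vg_*\T\vd\ge\pred\ge-\frac12\vg_*\T\vd$ and $\|\vg_*\|\|\vd\|\le(\sqrt2+o(1))/\lambda_1$. Since $p_{\min}\le\frac14$, they are highly successful. Their gradient differences vanish, so the matrix remains $\mB[\vg_*]$.

Finally, let $f_{\rm end}$ be the value at the last point. We prolong the last step to the point $\vx^*$ with $\ell_*(\vx^*)=f_{\rm end}-2$. To $\vx^*$ we assign the value $f_{\rm end}-1$ and the gradient zero.

\subsection{Construction of the Objective}

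We use the following result of Taylor, Hendrickx, and Glineur \cite{THG}. Finitely many triples $(\vx_i,f_i,\vg_i)$ are the points, values, and gradients of a convex function with $L_1$-Lipschitz gradient if and only if
\begin{equation}\label{eq:thg}
 G_{ij}:=f_j-f_i-\vg_i\T(\vx_j-\vx_i)\ge\frac{\|\vg_i-\vg_j\|^2}{2L_1}\qquad\text{for all }i,j.
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interp}
For large $K$, all the data above are interpolated by a convex $F\in C^\infty(\R^3)$ whose gradient has an absolute Lipschitz constant.
\end{lemma}
\begin{proof}
If two triples both belong to $\ell_*$, then both sides of \eqref{eq:thg} vanish. We show that every other pair of distinct triples satisfies
\begin{equation}\label{eq:goal}
 G_{ij}>0\qquad\text{and}\qquad G_{ij}\ge c\|\vg_i-\vg_j\|^2 .
\end{equation}
The gradients are bounded, so $G_{ij}\ge c$ is sufficient.

Let first $-2\le i,j\le K$. As the numbers $a_l$ decrease, the first coordinate contributes
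\[
 \Psi_{ij}=\sum_{l=\min\{i,j\}}^{\max\{i,j\}-1}\xi_l\,\bigl|a_i-\tfrac12(a_l+a_{l+1})\bigr|\ge0
\]
to $G_{ij}$. The other two coordinates contribute $O(1)$, and the third contributes nothing if $i,j\ge0$.

\emph{Case 1: $\min\{i,j\}<0$.} The sum contains a term with $l<0$, and this term is at least $c\varepsilon/\delta$. Thus $G_{ij}\ge1$ for small $\delta$.

\emph{Case 2: $i,j\ge0$ and $z_i\ne z_j$.} The second coordinate contributes $\varphi(z_j)-\varphi(z_i)+b_i(z_j-z_i)$. This is at least $c$, because $\varphi$ is strictly convex and $b_i=-\varphi'(z_i)+O(\delta)$.

\emph{Case 3: $i,j\ge0$ and $z_i=z_j$.} Let $i<j$ and $\rho:=(j-i)/t_j$. Since $\kappa_l\ge t_j^{-2}$ for $i\le l<j$, both $G_{ij}=\Psi_{ij}$ and $G_{ji}=\Psi_{ji}$ are at least $c\rho^2$. It remains to show that $\|\vg_i-\vg_j\|\le C\rho$. We have $j\ge i+4$ and hence $1/t_i\le\rho$. Lemma~\ref{lem:exist} therefore settles the first two components. For large $K$, \eqref{eq:pump} gives $\beta_l\,0.97^l\le1/t_l$ for all $0\le l\le K$. By Lemma~\ref{lem:growth},
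\[
 |\eta_i-\eta_j|\le C|\beta_i-\beta_j|+C/t_i\le C\min\{1,(j-i)/t_i\}+C/t_i\le C\rho .
\]

The lower bounds on $G_{ij}$ in these cases do not use $\vg_j$. They apply also to $j=K+1$, where the additional constant in $f_{K+1}$ gives $G_{i,K+1}\ge1$. By \eqref{eq:cone}, $G_{ij}\ge1$ persists for all later points $j$, including $\vx^*$. In the opposite direction, \eqref{eq:success} gives $f_l-f_{l+1}\ge0.45\,a\|\vs_l\|$, so that
\[
 f_i-\ell_*(\vx_i)\ge\sum_{l=i}^K(0.45\,a-\|\vg_*\|)\|\vs_l\|\ge1\qquad(i\le K).
\]
The value at $\vx^*$ exceeds $\ell_*(\vx^*)$ by one and lies at least one below every other value. This proves \eqref{eq:goal}.

For a sufficiently large absolute $L_1$, inequality \eqref{eq:thg} is thus strict unless the two triples define the same affine function. It remains valid if we add the vertices of a small cube around each point, with values and gradients taken from that point's affine function. The resulting interpolant agrees with this affine function on the cube, by convexity. Convolution with a symmetric mollifier of small support gives $F$.
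\end{proof}

It remains to enforce the unsuccessful iterations that produce the parameters $\bar\mu_j$. The method reaches $\vx_0$ with the parameter $\delta/4$. Since $\delta=38\cdot4^{-J}$, it arrives at $\bar\mu_0=38$ if the trial steps with $\mu=\delta/4,\delta,\dots,19/2$ are rejected. Two highly successful steps then use $38$ and $19$ and leave $19/2$. We therefore also need one rejection at each $\vx_j$ with even $j\in[2,K]$.

\begin{lemma}[Rejected steps]\label{lem:trial}
Let $w(\vx):=|x^{(2)}|-x^{(3)}-6$. Then $w<0$ at all interpolation points, and each of the trial steps $\vd$ just listed satisfies $w(\vx_j+\vd)\ge1+c\|\vd\|$.
\end{lemma}
\begin{proof}
The first claim follows from Table~\ref{tab}, the form of $\vs_{-2}$ and $\vs_{-1}$, and \eqref{eq:cone}. At $\vx_0$, we have
\[
 \vd=(\delta+\mu)^{-1}\bigl(a_0,(38+\delta)\zeta_0,0\bigr)+o(1).
\]
Thus $d^{(2)}\ge20$, $d^{(2)}\ge c\|\vd\|$, and $w(\vx_0+\vd)\ge1+d^{(2)}/2$.

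Now let $j\ge2$ be even and $\mu=19/2$, so that $\|\vd\|\le C$. By \eqref{eq:rep}, the upper left block of $\mB_j$ is $\operatorname{diag}(0,7)+O(\delta)$. The other off-diagonal entries are $O(\beta_j)$, and the last diagonal entry is at least $c\beta_j^2t_j$. Since $\eta_j=O(\beta_j)$, the third row of \eqref{eq:step} gives
\[
 |d^{(3)}|\le C\beta_j/(1+\beta_j^2t_j)\le C\sqrt\delta .
\]
The second row gives $d^{(2)}=\bar b_j/16.5+O(\sqrt\delta)$. Hence $|z_j+d^{(2)}|\ge17$ and $w(\vx_j+\vd)\ge10$.
\end{proof}

Fix a convex $\phi\in C^\infty(\R)$ that vanishes on $(-\infty,0]$ and satisfies $\phi(t)\ge t-1$, $\phi'\le1$, and $\phi''\le2$. The trajectory up to $\vx^*$ has length $O(1/\delta+K+P)=O(P)$. Let $R_0=CP$ exceed this length, and define
\[
 \hat f(\vx):=F(\vx)+W\sum_{\pm}\phi\bigl(\pm x^{(2)}-x^{(3)}-6\bigr)+\phi\bigl(\|\vx-\vx_{-2}\|-R_0\bigr).
\]
The added terms are nonnegative, convex, and smooth, and they vanish near all interpolation points. Convexity gives $F(\vx_j+\vd)\ge f_j-C\|\vd\|$. For a sufficiently large absolute constant $W$, every trial step in Lemma~\ref{lem:trial} therefore increases $\hat f$ and is rejected. By induction, the normalized method applied to $\hat f$ from $\vx_{-2}$ follows the prescribed trajectory.

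\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $\hat f$ is minimized at $\vx^*$. There is an absolute constant $\hat C$ such that $\nabla\hat f$ is $\hat C$-Lipschitz, the initial error is at most $\hat CP$, and the initial level set has diameter at most $\hat CP$. After at most $\lambda_1P/2$ iterations, at least $\lambda_1P/2$ steps of the affine part remain. By \eqref{eq:cone}, each of them decreases $\hat f$ by at least $1/(2\lambda_1)$. Since $\lambda_1\ge cK$, there is an absolute $\hat c>0$ such that
\begin{equation}\label{eq:slow}
 \|\nabla\hat f\|\ge1\quad\text{and}\quad\hat f-\min\hat f\ge P/4
 \qquad\text{at every iteration }k\le\hat cKP .
\end{equation}
Given a large $L$, choose $\delta=38\cdot4^{-J}$ with $\hat C/\delta\le L<4\hat C/\delta$. For $t>0$, the function $f(\vx):=t^2\delta^{-1}\hat f(\vx/t)$ has an $L$-Lipschitz gradient. Algorithm~\ref{alg}, started at $t\vx_{-2}$, generates $t$ times the iterates of the normalized method.

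For (a), take $t:=2\tau\delta$ and $P:=T/(16\hat C^2)$. Let $K$ be the largest multiple of four not exceeding $\min\{m-2,P\}$. It is large enough if $T_0$ is large. The initial error is at most $4\tau^2\delta\hat CP\le\Delta$. By \eqref{eq:slow}, the gradient norm is at least $2\tau$ for all $k\le\hat cKP$, and $\hat cKP\ge c\min\{m,T\}\,T$.

For (b), take $t:=1$, and let $K=P$ be the smallest multiple of four with $\hat cK^2\ge k$. Then $R\le\hat CP$ and $P\le C\sqrt k$. By \eqref{eq:slow}, the error at iteration $k$ is at least $P/(4\delta)\ge cLR^2/P\ge cLR^2/\sqrt k$.
\end{proof}

\begin{remark}[Nonmonotone acceptance]
The nonmonotone variant in \cite{KS} replaces $f(\vx_k)$ in $\ared_k$, for $k\ge8$, by the largest of the last eight function values. Theorem~\ref{thm:lower} holds for this variant too. The accepted steps remain highly successful. At a trial step $\vd$ from Lemma~\ref{lem:trial}, the reference value exceeds the current value by $O(1)$, except at iteration $k=8$. There the excess is $O(1/\delta)$, and $\|\vd\|\ge c/\delta$. In all cases the excess is $O(\|\vd\|)$, so a larger absolute constant $W$ preserves the rejections.
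\end{remark}

\section{Final Remarks}\label{sec:final}

For functions that are bounded below and have a Lipschitz gradient, the framework of \cite{KS} can be used with full memory BFGS matrices without assuming that they are bounded. Under Assumption~\ref{asm:par} and for large $L$, its worst-case iteration count on convex functions is the square of the bound for the gradient method. Theorem~\ref{thm:shift} shows that skipping is responsible for this loss, and that a simple change removes it.

The examples depend on the tolerance, and we have not bounded their third derivatives uniformly. The thresholds $L_0$ and $T_0$ supplied by the proof are very large, so the results make no prediction for memories such as $m=5$. The construction also uses the specific factors $\sigma_1=\frac12$ and $\sigma_2=4$. We leave open the lower bound for other factors, as well as the exact complexity under rule (S) when $m$ is much larger than $T$.

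{\footnotesize
\begin{thebibliography}{99}
\bibitem{BN} R.~H. Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.
\bibitem{CGT} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20:2833--2852, 2010.
\bibitem{Dai} Y.-H. Dai. Convergence properties of the BFGS algorithm. \emph{SIAM J. Optim.}, 13:693--701, 2002.
\bibitem{DJYZ} L.~Ding, Q.~Jin, J.~Yang, and B.~Zhou. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
\bibitem{DHO} Y.~Diouane, M.~L. Habiboullah, and D.~Orban. A proximal modified quasi-Newton method for nonsmooth regularized optimization. arXiv:2409.19428, 2024.
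\bibitem{GJ} A.~Garijo and X.~Jarque. Global dynamics of the real secant method. \emph{Nonlinearity}, 32:4557--4578, 2019.
\bibitem{HMT} H.~Hamaguchi, N.~Marumo, and A.~Takeda. Practical regularized quasi-Newton methods with inexact function values. arXiv:2603.10642, 2026.
\bibitem{KS} C.~Kanzow and D.~Steck. Regularization of limited memory quasi-Newton methods for large-scale nonconvex minimization. \emph{Math. Program. Comput.}, 15:417--444, 2023. arXiv:1911.04584.
\bibitem{LO} G.~Leconte and D.~Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151, 2023.
\bibitem{LFm} D.-H. Li and M.~Fukushima. A modified BFGS method and its global convergence in nonconvex minimization. \emph{J. Comput. Appl. Math.}, 129:15--35, 2001.
\bibitem{LFc} D.-H. Li and M.~Fukushima. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 11:1054--1064, 2001.
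\bibitem{Pow} M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM--AMS Proceedings 9, pages 53--72, 1976.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.
\end{thebibliography}}

\end{document}
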